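\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bR}{\bm{R}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\EVaR}{\operatorname{EVaR}}
\newcommand{\ES}{\operatorname{ES}}

\begin{document}
\title{Conditional expectile-based value-at-risk with many predictors: Polynomial-time estimation and a computational barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
With a fixed number $p$ of predictors, filtered historical simulation estimates conditional expectile-based value-at-risk (EVaR) at the parametric rate without a model for the error distribution. We study growing $p$ in the linear model with IID errors of bounded variance and otherwise arbitrary law. For well-spread exogenous designs with $p=o(n)$, a polynomial-time two-step estimator recovers the error expectiles at the rate $n^{-1/2}+p/n$, whereas least squares filtering can have an error of order $(p/n)^{1/2}$. Our main result concerns Gaussian predictors with $p=\lceil n^a\rceil$, $0<a<1$, and any expectile level other than $1/2$. A polynomial-time estimator that improved on $p/n$ by a power of $n$ would yield a polynomial-time quantum algorithm for worst-case lattice problems. Yet an estimator with unrestricted running time attains $n^{-1/2}+(p\log n/n)^{5/4}$. In this setting, under a standard lattice hypothesis, the parametric rate is therefore uniformly attainable in polynomial time if and only if $a\le1/2$, although it is statistically attainable for all $a<3/5$. Analogous polynomial-time upper and lower bounds are given for expected shortfall, for the conditional distribution when the error density is bounded, and for log-linear volatility when the log absolute error has bounded variance.

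\medskip
\noindent\textbf{Keywords:} Conditional EVaR; Filtered historical simulation; Many predictors; Statistical--computational gap.

\section{Introduction}
\label{s:intro}

A forecast of tail risk must reflect current market conditions, and it should not depend on a guess about the shape of the return distribution. Expectiles \citep{np87} are attractive targets for such forecasts, being the only law-invariant risk measures that are both coherent and elicitable \citep{bb15,z16}. The usual way to estimate them conditionally is filtered historical simulation (FHS), which fits a model for location and scale and evaluates the risk measure on the residuals. \citet{mpz26} and \citet{fhm26} study FHS for expectile-based value-at-risk (EVaR), following work on quantile-based measures such as \citet{fz15} and \citet{hhps20}. \citet{mpz26} recommend it because it leaves the error distribution unspecified and still converges at the rate $n^{-1/2}$, which eases the curse of dimensionality. Their dimension is fixed, however, and they leave high-dimensional predictors open.

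This raises the question of how many predictors can be used before an unspecified error distribution costs more than a constant factor. Existing answers concern particular procedures under smoothness assumptions. \citet{cl01} show that least squares residuals behave as in the one-sample problem if $p^3\log^2p/n\to0$ and the error density has a bounded derivative. \citet{m96} shows that the bias of the residual distribution can dominate its fluctuations once $p^2/n\to\infty$. Such biases have been addressed by the jackknife for smooth two-step estimators \citep{cjm19} and by deconvolution \citep{ep18}. These results do not say whether the barrier at $p\asymp\sqrt n$ can be passed when the error law is arbitrary.

In this paper, we show that the barrier can be passed in principle but, under a standard hypothesis of lattice cryptography, not by any efficient algorithm. Our first contribution is a polynomial-time FHS estimator for the linear model. Its filter is a regression quantile whose level is chosen from the data. For well-spread designs and all error laws with bounded variance, it reproduces the sample expectiles of the centered unobserved errors up to $O_P(p/n)$. The least squares filter does so when the error density is bounded, but not in general. The analysis of a single regression quantile follows ideas of \citet{tjso14} and \citet{dns21} on regression with few inliers.

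Our second and main contribution is a matching lower bound for all polynomial-time estimators, with Gaussian predictors and $p$ a power of $n$. We transform the continuous learning with errors (CLWE) problem of \citet{brst21} into a correctly specified regression whose errors are either normal or have a bounded oscillating density. Computational lower bounds by reduction were developed in statistics by \citet{br13}, among others. Laws of this ``parallel pancake'' type appear in \citet{dks17} and \citet{brst21}, and CLWE has been applied to periodic neurons \citep{szb21} and sparse regression \citep{gvv24}. \citet{dgklp25} give statistical query bounds for recovering regression coefficients when the error has an atom. In our problem the coefficients are unrestricted, least squares estimates them consistently, and the target is a single number. The reduction uses the Gaussian rounding of \citet{p10} and a posterior decomposition similar to that of \citet{klss23}.

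Finally, we show that the lower bound is not caused by a lack of information. In the same Gaussian setting, an estimator with unrestricted running time is better than $p/n$ by a power of $n$ whenever $p/n$ exceeds $n^{-1/2}$ by a power of $n$. We do not claim that its rate is optimal.

Section~\ref{s:est} presents the polynomial-time estimator and its rate. Section~\ref{s:bar} establishes the computational barrier and two extensions. Section~\ref{s:con} concludes. All proofs are in the Appendix.

\section{Methodology}
\label{s:est}

\subsection{Conditional EVaR estimation with many predictors}

Let $\bX_t\in\mathbb R^p$ be the predictors of a return $Y_t$, and suppose that
\begin{equation}
\label{eq:model}
Y_t=\alpha+\bX_t^\top\bbeta+e_t,\qquad t=1,\ldots,n,
\end{equation}
where $e_t$ has an unknown distribution $F$ with mean zero. This is the linear case of the location-scale model, discussed in Remark~1 of \citet{mpz26}.

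For a distribution $G$ with mean zero, let $\pi_G(y)=\int(y-u)_+\,dG(u)$. The $\tau$-th expectile $\mu_\tau(G)$ is the root of $\tau y+(1-2\tau)\pi_G(y)$. The slope of this function lies between $\underline\tau=\min(\tau,1-\tau)$ and $1$. Hence, for two such distributions and $y=\mu_\tau(G')$,
\begin{equation}
\label{eq:lip}
|1-2\tau|\,|\pi_G(y)-\pi_{G'}(y)|\le|\mu_\tau(G)-\mu_\tau(G')|\le\underline\tau^{-1}|\pi_G(y)-\pi_{G'}(y)|.
\end{equation}
The conditional EVaR is
$$
\EVaR_\tau(\bx)=\alpha+\bx^\top\bbeta+\mu_\tau(F).
$$

Write $\kappa=p/n$, and let $\bar\bX$ and $\widehat\Sigma$ be the sample mean and covariance (with divisor $n$) of the predictors. The dependence left between the predictors and the residuals of a slope $\bb$ is measured by
$$
S(\bb)=\max_{y}\Big\|\widehat\Sigma^{-1/2}\,\frac1n\sum_{t=1}^n(\bX_t-\bar\bX)\,I(Y_t-\bX_t^\top\bb\le y)\Big\|.
$$
We propose the following procedure.
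\begin{description}
\item[Step 1:] At every level $j\sqrt\kappa\in(0,1)$, $j=1,2,\ldots$, compute a regression quantile \citep{kb78} of $Y_t$ on $(1,\bX_t)$. Among the resulting slopes, let $\widehat\bb$ be one that minimizes $S$.
\item[Step 2:] Let $\widehat F$ be the empirical distribution of $\widehat e_t=Y_t-\bar Y-(\bX_t-\bar\bX)^\top\widehat\bb$. With $\widehat m(\bx)$ the least squares prediction at $\bx$, set
$$
\widehat{\EVaR}_\tau(\bx)=\widehat m(\bx)+\mu_\tau(\widehat F).
$$
\end{description}
Filtering blurs the error distribution, and the blur does most harm when $F$ is highly concentrated somewhere. In that case some regression quantile is unusually accurate, and $S$ identifies an equally good slope.

\subsection{Convergence rates}

We use the following conditions.
\begin{description}
\item[(C1)] The errors are IID and independent of $\{\bX_t\}$. Their law belongs to the class $\mathcal F$ of all distributions with mean zero and variance at most one.
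\item[(C2)] $1\le p=o(n)$. For a constant $\lambda\in(0,1]$, with probability tending to one, $\widehat\Sigma$ is invertible and
$$
\frac1n\sum_{t=1}^n|b_0+\bX_t^\top\bb|\ge\lambda\Big\{\frac1n\sum_{t=1}^n(b_0+\bX_t^\top\bb)^2\Big\}^{1/2}\quad\text{for all }(b_0,\bb).
$$
\item[(C3)] The $\bX_t$ are IID $N(0,I_p)$, and $p=\lceil n^a\rceil$ for a constant $a\in(0,1)$.
\end{description}
Condition (C1) permits discrete, singular and heavy-tailed errors. Condition (C2) says that the design is well spread: no linear combination of the predictors is concentrated on a few dates. It involves no stationarity or mixing. Condition (C3) implies (C2), as shown in the Appendix, and is needed only in Section~\ref{s:bar}.

Throughout, $\mathcal T$ is a compact subset of $(0,1)$, and $O_P$ statements are uniform over $(\alpha,\bbeta)$ and the stated class of error laws. The leverage of $\bx$ is
$h(\bx)=n^{-1}\{1+(\bx-\bar\bX)^\top\widehat\Sigma^{-1}(\bx-\bar\bX)\}$.

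\begin{theorem}
\label{thm:up}
Let $\widetilde F$ be the empirical distribution of the unobserved $e_t-\bar e$. Under Conditions (C1) and (C2),
$$
\sup_{\tau\in\mathcal T}|\mu_\tau(\widehat F)-\mu_\tau(\widetilde F)|=O_P(p/n),\qquad
\sup_{\tau\in\mathcal T}|\mu_\tau(\widehat F)-\mu_\tau(F)|=O_P(n^{-1/2}+p/n).
$$
Consequently, $\sup_{\tau\in\mathcal T}|\widehat{\EVaR}_\tau(\bx)-\EVaR_\tau(\bx)|=O_P\{h(\bx)^{1/2}+p/n\}$.
\end{theorem}

When $p=o(\sqrt n)$, every root-$n$ limit theorem for the expectile process of $\widetilde F$ therefore carries over to $\widehat F$. The term $h(\bx)^{1/2}$ is the usual error in the conditional mean. Under (C3) it has order $n^{-1/2}$ when $\|\bx\|$ is bounded, as in a scenario that stresses a few risk factors. It dominates when $\|\bx\|^2\asymp p$. The term $p/n$ belongs to the tail component $\mu_\tau(F)$, which is common to all $\bx$.

The next result concerns the usual two-step estimator, whose Gaussian quasi-likelihood filter reduces to least squares in model~\eqref{eq:model}.

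\begin{theorem}
\label{thm:ls}
Let $\widehat F_{\rm LS}$ be the empirical distribution of the least squares residuals, and assume Conditions (C1) and (C2).
\begin{description}
\item[(i)] Over laws with a density bounded by a constant $M$, Theorem~\ref{thm:up} holds for $\widehat F_{\rm LS}$.
\item[(ii)] If $\tau\ne1/2$ and $p\to\infty$, there are a fixed three-point law $F\in\mathcal F$ and $c>0$ such that $|\mu_\tau(\widehat F_{\rm LS})-\mu_\tau(F)|\ge c\sqrt{p/n}$ with probability tending to one.
\end{description}
\end{theorem}

\subsection{Practical implementation}

Step~1 needs fewer than $\sqrt{n/p}$ linear programs. Each value of $S$ needs one sort of the residuals and a running sum. There is no tuning parameter, and $\lambda$ need not be known.

Exact solutions of the linear programs are not essential. One may first add independent uniform noise on $[-1/n,1/n]$ to the responses, which moves each expectile by at most $1/n$. It then suffices to minimize each average check loss to within $n^{-2}$; see the note after Lemma~\ref{lem:qr}. As is customary for reductions between continuous problems, we ignore the discretization of real numbers when counting running time, and treat fixed constants such as $\tau$ and $a$ as given.

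\section{The Computational Barrier and Two Extensions}
\label{s:bar}

The lower bounds rest on the following unproved but standard hypothesis \citep{r09}.
\begin{description}
\item[(H)] No polynomial-time quantum algorithm approximates the length of the shortest nonzero vector of every $k$-dimensional lattice within a factor polynomial in $k$.
\end{description}
Let $\phi$ and $\Phi$ be the standard normal density and distribution. Let $\mathcal F_*$ consist of the symmetric laws in $\mathcal F$ with density at most $3\phi$.

\begin{theorem}
\label{thm:hard}
Assume (H) and Conditions (C1) and (C3). Fix $\tau\ne1/2$, $\epsilon>0$ and any sequence $\bx=\bx_n$. No randomized polynomial-time estimator $T_n$ satisfies
\begin{equation}
\label{eq:toogood}
P\big\{|T_n-\EVaR_\tau(\bx)|\le n^{-\epsilon}\,p/n\big\}\ge0.9
\end{equation}
for all large $n$, all $\|\bbeta\|\le1$ and all $F\in\mathcal F_*$, even if $\alpha=0$ is known.
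\end{theorem}

An error of order $n^{-1/2}$ is unavoidable even for normal errors with unknown mean and variance. Thus, under (H) and (C3), the polynomial-time minimax rate for $\mu_\tau(F)$, and for $\EVaR_\tau(\bx)$ at bounded $\|\bx\|$, is $n^{-1/2}+p/n$ up to an arbitrarily small power of $n$. By Theorem~\ref{thm:ls}(i), ordinary FHS is optimal in the same sense over densities bounded by any $M\ge2$. The lower bound also applies to every larger location-scale model that contains \eqref{eq:model}.

The proof starts from the CLWE problem in dimension $k$. One receives polynomially many IID pairs $(\bm U_t,v_t)$ with $\bm U_t\sim N(0,I_k)$, and must decide between two cases.
\begin{description}
\item[Case A:] $v_t=\sqrt{2k/\pi}\,\bm U_t^\top\bm w+\xi_t \bmod 1$, where $\bm w$ is an unknown unit vector and $\xi_t\sim N(0,1/(8\pi))$ is independent of $\bm U_t$.
\item[Case B:] $v_t$ is uniform on $[0,1)$ and independent of $\bm U_t$.
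\end{description}
\citet[Corollary~3.2]{brst21} prove that a polynomial-time algorithm for this problem yields a polynomial-time quantum algorithm that approximates the shortest vector length within a factor $k\,\mathrm{polylog}(k)$. This would contradict (H). In their normalization, our problem has parameters $\beta=1/2$ and $\gamma=2\sqrt k$.

The periodic density of $\xi_t \bmod 1$ is
$$
\chi(u)=1+2\sum_{j\ge1}\exp(-\pi j^2/4)\cos(2\pi ju).
$$
Let $F_\omega$ have density proportional to $\phi(u)\chi(\omega u)$. Given $n$ CLWE pairs, a dimension $p\ge k$ and a frequency $\omega$, put $\gamma=1/(9n)$ and $\rho=\sqrt{2k/\pi}/\omega$, and proceed as follows.

\medskip
\noindent\textbf{Algorithm 1} (From CLWE to a regression sample).
\begin{enumerate}
\item Append $p-k$ independent $N(0,1)$ coordinates to each $\bm U_t$. Multiply all these vectors by one uniformly random orthogonal matrix $O$ to obtain the $\bX_t$, and stack them in the $n\times p$ matrix $\XX$. If $\|\XX\|>3\sqrt n$, output anything. Otherwise set
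$$
A=(I_n+\gamma\XX\XX^\top)^{-1},\qquad B=(\XX^\top\XX+\gamma^{-1}I_p)^{-1}.
$$
\item Draw $\bm g\sim N(0,B-\rho^2I_p/p)$, and set $v_t'=v_t+\omega\bX_t^\top\bm g \bmod 1$.
\item Draw $\bm V\sim N(0,A-I_n/4)$. Independently over $t$, draw $R_t$ from the set $(v_t'+\mathbb Z)/\omega$ with probabilities proportional to $\exp\{-2(R_t-V_t)^2\}$.
\item Output $\XX$ and $\bm Y=\bR+\gamma\XX\XX^\top\bR$.
\end{enumerate}
Step~3 plants the periodic structure in the errors. The covariances $A$ and $B$ and the last step make those errors IID and independent of the predictors, up to a vanishing total variation distance, without knowledge of $\bm w$.

\begin{proposition}
\label{prop:red}
Fix $a\in(0,1)$ and an integer $J\ge1/a$. Let $n=k^J$, $p=\lceil n^a\rceil$ and $k\sqrt{n/p}\le\omega\le2k\sqrt{n/p}$. Algorithm~1 runs in time polynomial in $k$. As $k\to\infty$, uniformly in $\bm w$, its output is within total variation distance $o(1)$ of a sample from \eqref{eq:model} under (C1) and (C3) with $\alpha=0$ and an independent $\bbeta\sim N(0,\gamma I_p)$. The error law is $F_\omega$ in Case~A and $\Phi$ in Case~B.
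\end{proposition}

The expectiles of $F_\omega$ and $\Phi$ differ by order $\omega^{-2}$ for suitable $\omega$, which gives Theorem~\ref{thm:hard}. As usual in minimax bounds, the unfavorable law depends on $n$. The next result, which does not use (H), shows that the data contain enough information to do better.

\begin{theorem}
\label{thm:gap}
Under Conditions (C1) and (C3), there is a randomized estimator $\check\mu_\tau$, with no bound on its running time, such that
$$
\sup_{\tau\in\mathcal T}|\check\mu_\tau-\mu_\tau(F)|=O_P\big\{n^{-1/2}+(p\log n/n)^{5/4}\big\}
$$
uniformly over $\mathcal F$. The same rate holds for $\widehat m(\bx)+\check\mu_\tau$ as an estimator of $\EVaR_\tau(\bx)$ when $\|\bx\|$ is bounded.
\end{theorem}

Under (H), Theorems~\ref{thm:hard} and \ref{thm:gap} give a polynomial gap between statistical and computational accuracy for every $a\in(1/2,1)$. For $1/2<a<3/5$, a uniformly root-$n$ consistent estimator exists, but none runs in polynomial time.

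\subsection{Expected shortfall and the conditional distribution}

Let $\ES_\tau(G)=\tau^{-1}\int_0^\tau G^{-1}(u)\,du$. The conditional expected shortfall is $\alpha+\bx^\top\bbeta+\ES_\tau(F)$, and the conditional distribution is $F(y|\bx)=F(y-\alpha-\bx^\top\bbeta)$.

\begin{theorem}
\label{thm:ext}
Assume Conditions (C1) and (C2).
\begin{description}
\item[(i)] For fixed $\tau\in(0,1)$, the estimator $\widehat m(\bx)+\ES_\tau(\widehat F)$ has error $O_P\{h(\bx)^{1/2}+p/n\}$. Under (H) and (C3), Theorem~\ref{thm:hard} holds for the conditional expected shortfall at this level.
\item[(ii)] Over laws with a density bounded by $M$,
$$
\sup_y|\widehat F(y-\widehat m(\bx))-F(y|\bx)|=O_P\{h(\bx)^{1/2}+(p/n)^{1/2}\}.
$$
Under (H) and (C3), for any $\epsilon>0$, no estimator of $F(\cdot|\bm0)$ that can be evaluated in polynomial time has uniform error at most $n^{-\epsilon}(p/n)^{1/2}$ with probability at least $0.9$ for all large $n$, $\|\bbeta\|\le1$ and $F\in\mathcal F_*$.
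\end{description}
\end{theorem}

In the setting of these lower bounds, efficient estimators of the conditional distribution lose the uniform parametric rate as soon as $p$ grows like any power of $n$. For EVaR and expected shortfall, they keep it up to $p\asymp\sqrt n$.

\subsection{Volatility models}

The same polynomial-time rate appears when the predictors drive the scale. Consider
\begin{equation}
\label{eq:vol}
Y_t=\exp(\bX_t^\top\bbeta)\,e_t,
\end{equation}
so that $\EVaR_\tau(\bx)=\exp(\bx^\top\bbeta)\mu_\tau(F)$. Apply Step~1 to $\log|Y_t|$ on the first half of the sample to obtain $\widehat\bb$. Let $\widehat\mu_\tau$ be the sample expectile of $Y_t\exp(-\bX_t^\top\widehat\bb)$ on the second half.

\begin{theorem}
\label{thm:vol}
In model~\eqref{eq:vol}, assume Conditions (C1) and (C3), and fix $\tau\ne1/2$. Over the laws in $\mathcal F$ with $\operatorname{Var}(\log|e_t|)\le M$, where $M\ge1$,
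$$
\widehat\mu_\tau-\mu_\tau(F)=O_P(n^{-1/2}+p/n).
$$
Under (H), for any $\epsilon>0$, no randomized polynomial-time estimator satisfies \eqref{eq:toogood} at $\bx=\bm0$ for all large $n$, all $\|\bbeta\|\le1$ and all these laws.
\end{theorem}

\section{Conclusion}
\label{s:con}

In a linear model with a well-spread design, the tail component of conditional EVaR can be estimated in polynomial time at the rate $n^{-1/2}+p/n$, with nothing assumed about the IID errors beyond bounded variance. For Gaussian predictors and polynomially growing dimension, this rate cannot be improved by a power of $n$ in polynomial time unless (H) fails, although slower algorithms improve it when $a>1/2$. For unspecified errors, the classical barrier at $p\asymp\sqrt n$ is thus computational.

Several questions remain. Our upper bounds treat location and scale separately and exclude lagged responses. It would be useful to cover autoregressions of growing order, for which a lower bound may need structured lattice problems. We have also not determined the rate for expectile-based expected shortfall, which averages over levels and is less sensitive to the oscillations used here.

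\appendix
\section{Proofs}

Constants $C$ and $c$ may change between lines. They depend only on $\lambda$, $M$, $a$ and the expectile levels.

\subsection{Auxiliary lemmas}

First, (C3) implies (C2) with $\lambda=1/2$. On the unit sphere,
$\E|b_0+\bX_t^\top\bb|\ge\max(|b_0|,\sqrt{2/\pi}\|\bb\|)\ge0.6$.
By symmetrization and contraction, the sample average differs from this expectation by $O_P(\sqrt\kappa)$ uniformly. The Gram matrix of $(1,\bX_t)$ tends to the identity in operator norm.

In this subsection and the next, we condition on a design satisfying (C2). The procedure is invariant under affine changes of the predictors, so we take $\bar\bX=0$ and $\widehat\Sigma=I_p$. With $\bZ_t=(1,\bX_t^\top)^\top$, we then have $n^{-1}\sum\bZ_t\bZ_t^\top=I_{p+1}$. Define
$$
\Xi=\sup_{\btheta\in\mathbb R^{p+1}}\Big\|\frac1n\sum_{t}\bZ_t\{I(e_t\le\bZ_t^\top\btheta)-F(\bZ_t^\top\btheta)\}\Big\|,\qquad
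Q(r)=\sup_y\{F(y+r)-F(y)\}.
$$
The function $Q$ is nondecreasing, $Q(0)=0$, and $Q(sr)\le(1+s)Q(r)$. For $r>0$, Chebyshev's inequality gives $3/4\le Q(4)\le(1+4/r)Q(r)$. Hence
\begin{equation}
\label{eq:cheb}
Q(r)\le1/4\quad\Longrightarrow\quad r\le8Q(r).
\end{equation}

\begin{lemma}
\label{lem:ep}
$\E\,\Xi\le C\sqrt\kappa$.
\end{lemma}

\begin{proof}
The variable $\Xi$ is the supremum of a centered empirical process over the functions $(\bm z,e)\mapsto\bm u^\top\bm z\,I(e\le\bm z^\top\btheta)$ with $\|\bm u\|=1$. Cover the sphere by $(3/\eta)^{p+1}$ of its points at resolution $\eta$. Since the Gram matrix is the identity, replacing $\bm u$ by the nearest point costs at most $\eta$ in empirical $L^2$ norm. For each such point, the weights $(\bm u^\top\bZ_t)^2/n$ form a probability measure. In its $L^2$ norm, half-spaces have an $\eta$-cover of size $(C/\eta)^{Cp}$ \citep[Theorem~2.6.4]{vw96}. The class therefore has empirical entropy at most $Cp\log(C/\eta)$ and radius at most one. Symmetrization, which needs only independence, and Dudley's entropy bound finish the proof.
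\end{proof}

For a slope $\bb$, put $r=\|\bb-\bbeta\|$ and $W_t=\bX_t^\top(\bb-\bbeta)$. Then $\sum W_t=0$ and $n^{-1}\sum W_t^2=r^2$. By (C2),
\begin{equation}
\label{eq:sb}
\frac1n\sum_t(W_t)_+=\frac1n\sum_t(-W_t)_+\ge\lambda r/2.
\end{equation}

\begin{lemma}
\label{lem:cert}
For all $\bb$, we have $\lambda^2Q(r)/12-\Xi\le S(\bb)\le2Q(r)+\Xi$, and
\begin{equation}
\label{eq:pi}
\sup_y\Big|\frac1n\sum_t\{(y-e_t+W_t)_+-(y-e_t)_+\}\Big|\le r\{2Q(r)+\Xi\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\bar\bX=0$, $S(\bb)$ is within $\Xi$ of $\sup_y\|\bm s(y)\|$, where
$\bm s(y)=n^{-1}\sum\bX_t\{F(y+W_t)-F(y)\}$.
This vector vanishes if $r=0$, so let $r>0$. We have $|F(y+W_t)-F(y)|\le(1+|W_t|/r)Q(r)$, and the Cauchy--Schwarz inequality gives $\|\bm s(y)\|\le2Q(r)$.

Every product $W_t\{F(y+W_t)-F(y)\}$ is nonnegative. By \eqref{eq:sb}, $n^{-1}\sum W_tI(W_t\ge\lambda r/4)\ge\lambda r/4$, and likewise for $-W_t$. Therefore
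$$
r\|\bm s(y)\|\ge\frac1n\sum_tW_t\{F(y+W_t)-F(y)\}\ge\frac{\lambda r}4\{F(y+\lambda r/4)-F(y-\lambda r/4)\}.
$$
Taking the supremum over $y$ and using $Q(r)\le(3/\lambda)Q(\lambda r/2)$ gives the lower bound.

Finally, the average in \eqref{eq:pi} equals
\begin{equation}
\label{eq:int}
\int_0^1\frac1n\sum_tW_tI(e_t\le y+sW_t)\,ds.
\end{equation}
Its absolute value is at most $r\sup_{0\le s\le1}S(\bbeta+s(\bb-\bbeta))\le r\{2Q(r)+\Xi\}$.
\end{proof}

\begin{lemma}
\label{lem:qr}
Let $\zeta=\Xi+\sqrt\kappa$. If $\zeta<\lambda/6$, one of the slopes $\bb$ computed in Step~1 satisfies $Q(\|\bb-\bbeta\|)\le C\zeta$.
\end{lemma}

\begin{proof}
Put $m=2\zeta/\lambda<1/3$. Let $[y_0,y_0+\ell]$ be a shortest closed interval of $F$-mass at least $3m$, where $\ell=0$ is allowed. Since $m\ge\sqrt\kappa$, some level $u$ of the grid lies in $[F(y_0-)+m,F(y_0-)+2m]$. The difference $F(y_0+v)-u$ is at most $-m$ for $v<0$, at least $m$ for $v\ge\ell$, and at least $-2m$ in between. Hence
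$$
v\{F(y_0+v)-u\}\ge m|v|-3m\ell\quad\text{for all }v.
$$
Parametrize the quantile regression at level $u$ so that its residuals are $e_t-y_0-\bZ_t^\top\btheta$. Its average check loss $L(\btheta)$ is convex, with subgradient
$\dot L(\btheta)=n^{-1}\sum\bZ_t\{I(e_t\le y_0+\bZ_t^\top\btheta)-u\}$.
By (C2),
$$
\btheta^\top\dot L(\btheta)\ge m\lambda\|\btheta\|-3m\ell-\Xi\|\btheta\|\ge m(\lambda\|\btheta\|/2-3\ell).
$$
Any minimizer $\widehat\btheta$ therefore satisfies
$$
0\ge L(\widehat\btheta)-L(\widehat\btheta/2)\ge(\widehat\btheta/2)^\top\dot L(\widehat\btheta/2)\ge m(\lambda\|\widehat\btheta\|/4-3\ell).
$$
Its slope $\bb$ thus has $\|\bb-\bbeta\|\le\|\widehat\btheta\|\le12\ell/\lambda$. If $\ell=0$, then $\bb=\bbeta$. Otherwise, minimality of $\ell$ gives $Q(\ell/2)\le3m$, so $Q(12\ell/\lambda)\le3m(1+24/\lambda)$.
\end{proof}

If uniform noise on $[-1/n,1/n]$ has been added, the error density is at most $n/2$. Then $\ell\ge6m/n$ and $m\ell\ge n^{-2}$. A tolerance of $n^{-2}$ in minimizing $L$ only replaces $12\ell/\lambda$ by $16\ell/\lambda$.

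\begin{lemma}
\label{lem:or}
Let $G$ have mean zero and variance at most $2$, and let $\widetilde G$ be the empirical distribution of a centered IID sample of size $n$ from $G$. Then
$\E\sup_{|y|\le\bar y}|\pi_{\widetilde G}(y)-\pi_G(y)|\le C(1+\bar y)n^{-1/2}$.
\end{lemma}

\begin{proof}
Let $G_n$ be the uncentered empirical distribution. The supremum is at most the absolute sample mean plus $|\pi_{G_n}(0)-\pi_G(0)|+\int_{-\bar y}^{\bar y}|G_n-G|$. Bound each expected absolute deviation by the corresponding standard deviation.
\end{proof}

By \eqref{eq:lip} with $G'$ the point mass at zero, $|\mu_\tau(F)|\le\bar y:=\max_{\tau\in\mathcal T}\underline\tau^{-1}$ for all $F\in\mathcal F$ and $\tau\in\mathcal T$.

\subsection{Proofs of Theorems~\ref{thm:up} and \ref{thm:ls}}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
By Lemma~\ref{lem:ep}, $\zeta=O_P(\sqrt\kappa)=o_P(1)$. By Lemmas~\ref{lem:cert} and \ref{lem:qr}, with probability tending to one some candidate has $S\le C\zeta$, and hence $S(\widehat\bb)\le C\zeta$. For $r=\|\widehat\bb-\bbeta\|$, Lemma~\ref{lem:cert} and \eqref{eq:cheb} now give
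\begin{equation}
\label{eq:filter}
Q(r)=O_P(\sqrt\kappa),\qquad r=O_P(\sqrt\kappa).
\end{equation}
Since $\widehat e_t=e_t-\bar e-W_t$, \eqref{eq:pi} yields
\begin{equation}
\label{eq:main}
\sup_y|\pi_{\widehat F}(y)-\pi_{\widetilde F}(y)|=O_P(\kappa).
\end{equation}
The first assertion follows from \eqref{eq:lip}, and the second then from Lemma~\ref{lem:or}. For the last, $\widehat m(\bx)$ is conditionally unbiased with variance at most $h(\bx)$, and $h(\bx)\ge1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
For the least squares slope, $nr^2=\bm e^\top H\bm e$, where $H$ is a projection of rank $p$. Thus $\E r^2\le\kappa$. In case (i), $Q(r)\le Mr$, so \eqref{eq:filter} holds and the preceding proof applies.

For (ii), mix a nondegenerate two-point law equally with the point mass at its $\tau$-th expectile. This leaves the expectile unchanged. After standardizing, we obtain a law $F$ with unit variance and mass $1/2$ at $\mu=\mu_\tau(F)$. For $s>0$, \eqref{eq:sb} gives
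$$
\frac1n\sum_tW_t\{F(\mu+sW_t)-F(\mu-)\}\ge\frac1{2n}\sum_t(W_t)_+\ge\lambda r/4.
$$
Hence \eqref{eq:int} at $y=\mu$ is at least $r(\lambda/4-\Xi)$. Centering and sampling contribute $O_P(n^{-1/2})$, so
$$
\pi_{\widehat F_{\rm LS}}(\mu)-\pi_F(\mu)\ge r(\lambda/4-\Xi)-O_P(n^{-1/2}).
$$
The variable $\bm e^\top H\bm e$ has mean $p$ and variance $O(p)$, so $r/\sqrt\kappa\to1$ in probability. The first inequality in \eqref{eq:lip} completes the proof.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:red} and Theorem~\ref{thm:hard}}

\begin{lemma}
\label{lem:sep}
For $\omega\ge1$, $F_\omega\in\mathcal F_*$, and its normalizing constant is $1+O\{\exp(-\omega^2)\}$. Let $g\ge0$ be smooth on a closed half-line $\mathcal I$ with endpoint $u_0$. Suppose that $g(u_0)=0$ and that $g\phi$ and its first three derivatives are integrable on $\mathcal I$. Then, as $\omega\to\infty$ with $\omega u_0\in\mathbb Z$,
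$$
\int_{\mathcal I}g\,d(F_\omega-\Phi)=-c_*|g'(u_0)|\phi(u_0)\,\omega^{-2}+O(\omega^{-3}),\qquad
c_*=\sum_{j\ge1}\frac{\exp(-\pi j^2/4)}{2\pi^2j^2}.
$$
\end{lemma}

\begin{proof}
We have $\int\phi(u)\cos(su)\,du=\exp(-s^2/2)$ and $\int u^2\phi(u)\cos(su)\,du=(1-s^2)\exp(-s^2/2)$. The Fourier coefficients of $\chi$ are positive. Hence the normalizing constant is at least one and has the stated form, and the variance is at most one. Also, $\chi$ is even and $\chi\le\chi(0)<3$. Three integrations by parts give
$$
\int_{\mathcal I}g(u)\phi(u)\cos(su)\,du=-|g'(u_0)|\phi(u_0)\cos(su_0)\,s^{-2}+O(s^{-3}).
$$
Sum this over $s=2\pi j\omega$ against the coefficients of $\chi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
The algorithm uses matrix operations, normal draws and one-dimensional discrete draws. The last may be restricted to the $O(n\omega)$ points within distance $n$ of $V_t$ at negligible cost in total variation. The running time is therefore polynomial.

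Given $O$, the entries of $\XX$ are IID standard normal. Thus $\XX$ is independent of $O$, and $\|\XX\|\le3\sqrt n$ with probability tending to one. Condition on such an $\XX$. Then $A\succeq I_n/2$, $B\succeq I_p/(18n)$ and $\rho^2/p\le1/(kn)$. For large $k$, both normal draws are well defined, and the covariance of $\bm g$ is at least $I_p/(36n)$.

\emph{The hidden vector.} In Case~A, let $\bm s=\rho\,O(\bm w^\top,\bm0^\top)^\top$. This vector is uniform on the sphere of radius $\rho$ and independent of $\XX$. With $\bb=\bm s+\bm g$,
$$
v_t'=\omega\bX_t^\top\bb+\xi_t \bmod 1.
$$
Represent $\bm s$ as $\rho\bm N/\|\bm N\|$ with $\bm N\sim N(0,I_p)$, and put $\bm s^*=\rho\bm N/\sqrt p$. Then $\bm s^*+\bm g\sim N(0,B)$ and
$$
\E\|\bm s-\bm s^*\|\le\frac\rho p\,\E\big|\|\bm N\|^2-p\big|\le\rho\sqrt{2/p}.
$$
Shifting $\bm g$ by a vector of length $d$ changes its law by at most $3\sqrt n\,d$ in total variation. So the law of $\bb$ is within $O(k^{-1/2})$ of $N(0,B)$. Given $\XX$, the output is a function of $\bb$ and independent randomness, so we may take $\bb\sim N(0,B)$. In Case~B, the $v'_t$ are IID uniform. We then introduce an independent $\bb\sim N(0,B)$ and read $\chi\equiv1$ below.

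\emph{The rounding.} Let $\varphi$ be the $N(0,1/4)$ density. Given $\bb$ and $\bm V$, the $R_t$ are independent with Lebesgue densities
$$
u\mapsto\chi\{\omega(u-\bX_t^\top\bb)\}\,\frac{\varphi(u-V_t)}{\omega^{-1}\sum_{j\in\mathbb Z}\varphi(u-V_t+j/\omega)}.
$$
By Poisson summation, the denominator is $1+O\{\exp(-\omega^2)\}$ uniformly. Moreover, $n\exp(-\omega^2)\to0$. Integrate out $\bm V$, and write $\phi_\Gamma$ for the $N(0,\Gamma)$ density. The joint density of $(\bb,\bR)$ is then, uniformly,
\begin{equation}
\label{eq:joint}
\{1+o(1)\}\,\phi_B(\bb)\,\phi_A(\bR)\prod_{t=1}^n\chi\{\omega(R_t-\bX_t^\top\bb)\}.
\end{equation}

\emph{The regression.} Define
$$
\bbeta=\bb+\gamma\XX^\top\bR,\qquad\bm e=\bR-\XX\bb.
$$
Then $\bm Y=\XX\bbeta+\bm e$. Woodbury's identity gives
$$
B+\gamma^2\XX^\top A\XX=\gamma I_p,\qquad A+\XX B\XX^\top=I_n,\qquad\gamma\XX^\top A=B\XX^\top.
$$
Thus the linear map $(\bb,\bR)\mapsto(\bbeta,\bm e)$ carries $N(0,B)\otimes N(0,A)$ to $N(0,\gamma I_p)\otimes N(0,I_n)$. In particular, it is invertible. It therefore carries \eqref{eq:joint} to
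$$
\{1+o(1)\}\,\phi_{\gamma I_p}(\bbeta)\prod_{t=1}^n\phi(e_t)\chi(\omega e_t).
$$
Apart from the factor $1+o(1)$, this does not depend on $\XX$. By Lemma~\ref{lem:sep}, the $n$-th power of the normalizing constant of $F_\omega$ tends to one, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that $T_n$ satisfies \eqref{eq:toogood}. The sample $(-\bX_t,Y_t)$ follows the model with slope $-\bbeta$. Let $T_n'$ be the average of the values of $T_n$ on this sample and on the original one. Then $|T_n'-\mu_\tau(F)|\le n^{-\epsilon}\kappa$ with probability at least $0.8$.

Fix an integer $J>\max(1/a,2/\epsilon)$. Given $k$, put $n=k^J$ and $u_0=\mu_\tau(\Phi)$. Let $\omega$ be the smallest number not less than $k\sqrt{n/p}$ with $\omega u_0\in\mathbb Z$, so that $\omega\sim k\sqrt{n/p}$. Apply Lemma~\ref{lem:sep} to $g(u)=u_0-u$ on $(-\infty,u_0]$. With \eqref{eq:lip}, this gives, for large $k$,
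$$
|\mu_\tau(F_\omega)-u_0|\ge c\,\omega^{-2}\ge c\,k^{-2}\kappa>2n^{-\epsilon}\kappa.
$$
Run Algorithm~1 on $n$ CLWE pairs, and answer Case~B exactly when $|T_n'-u_0|\le n^{-\epsilon}\kappa$. Under $N(0,\gamma I_p)$, we have $\|\bbeta\|\le1$ with probability tending to one. Both $\Phi$ and $F_\omega$ belong to $\mathcal F_*$. By Proposition~\ref{prop:red}, the answer is correct with probability at least $0.8-o(1)$ in each case, for every $\bm w$. A majority vote over $k$ fresh batches makes the error probability exponentially small. This solves CLWE in polynomial time and contradicts (H).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

The estimator combines a minimum distance filter in the spirit of \citet{y85} with two independent first steps, as in \citet{nr18}. It is invariant to $\alpha$, so let $\alpha=0$. Put $\delta=(p\log n/n)^{1/2}$. Let $F^{(s)}=F*N(0,s)$, with density $f_s$ for $s>0$. Define
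$$
d(G,G')=\sup_{\mathcal I}\big|G(\mathcal I)^{1/2}-G'(\mathcal I)^{1/2}\big|,
$$
where $\mathcal I$ ranges over intervals. By Minkowski's inequality, convolution with a common law does not increase $d$. Split the sample into three blocks of size $\lfloor n/3\rfloor$.

\emph{The filters.} Work on one of the first two blocks, and let $G_{\bb}$ be the empirical distribution of $Y_t-\bX_t^\top\bb$. We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{bbl05}. For an IID sample of size $N$ and a class of sets with shatter coefficient $\mathcal S$, they imply
$$
P\big\{\sup|\sqrt{P_N}-\sqrt P\,|>\eta\big\}\le8\,\mathcal S(2N)\exp(-N\eta^2/4).
$$
Slabs in $\mathbb R^{p+1}$ have $\log\mathcal S(2N)\le Cp\log n$. So, with probability tending to one,
\begin{equation}
\label{eq:vc}
\sup_{\bb}d\big(G_{\bb},F^{(\|\bb-\bbeta\|^2)}\big)\le C\delta,\qquad\Xi\le\delta,\qquad I_p/2\preceq\widehat\Sigma\preceq2I_p,
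\end{equation}
and (C2) holds. Let
$$
D(\bb)=\sup_{\bb'}d\big(G_{\bb'},\,G_{\bb}*N(0,\|\bb'-\bb\|^2)\big).
$$
On block $j=1,2$, choose $\bb_j$ to minimize $S+D$ to within $\delta$. Put $\bm\Delta_j=\bb_j-\bbeta$ and $r_j=\|\bm\Delta_j\|$. On \eqref{eq:vc}, $S(\bbeta)+D(\bbeta)\le C\delta$, so $S(\bb_j)+D(\bb_j)\le C\delta$. Use Lemma~\ref{lem:cert} and \eqref{eq:cheb} for $S$, and take $\bb'=\bbeta$ in $D$. This gives
\begin{equation}
\label{eq:three}
Q(r_j)\le C\delta,\qquad r_j\le C\delta,\qquad d\big(F,F^{(2r_j^2)}\big)\le C\delta.
\end{equation}

We make the choice of $\bb_j$ rotation invariant. Let $T(\XX,\bm Y)$ be a measurable selection of a near-minimizer. Let $\bm c$ be the least squares slope on the block, and $O$ an independent uniformly random orthogonal matrix. Then $\bb_j=\bm c+O\,T(\XX O,\bm Y-\XX\bm c)$ is also a near-minimizer. For an orthogonal $\Gamma$, replacing $(\XX,O)$ by $(\XX\Gamma^\top,\Gamma O)$ with the errors fixed preserves the joint law and turns $\bm\Delta_j$ into $\Gamma\bm\Delta_j$. Thus $\bm\Delta_1$ and $\bm\Delta_2$ are independent and spherically symmetric, so
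\begin{equation}
\label{eq:cross}
\bm\Delta_1^\top\bm\Delta_2=r_1r_2\,O_P(p^{-1/2}).
\end{equation}

\emph{The bias is almost linear in the squared filtering error.} Let $r=\max(r_1,r_2)$ and $s=r^2$, and suppose $r>0$. Put $\nu=F-F^{(2s)}$. Both $F$ and $F^{(2s)}$ give a half-open interval $\mathcal I$ mass at most $Q(|\mathcal I|)$. By \eqref{eq:three},
$$
|\nu(\mathcal I)|\le C\delta^{3/2}(1+|\mathcal I|/r)^{1/2}.
$$
For a Schwartz function $K$, write $K_\sigma(v)=K(v/\sigma)/\sigma$. Integrate by parts against the primitive of $\nu$ that vanishes at $y$. For $0<\sigma\le r$, this gives
\begin{equation}
\label{eq:ker}
|K_\sigma*\nu(y)|\le C\delta^{3/2}\sigma^{-1}\int|K'(v)|(1+|v|)^{1/2}\,dv.
\end{equation}
For $0<u\le s$, we have $f_u-f_{u+2s}=\varphi_u*\nu$, where $\varphi_u$ is the $N(0,u)$ density. We also have $f_{u+2s}-f_{2s}=K_r*\nu$, where $K$ has Fourier transform
$$
-\exp(-z^2)\,\frac{1-\exp\{-(u/s)z^2/2\}}{1-\exp(-z^2)}.
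$$
The singularity at zero is removable, and these functions are bounded in the Schwartz space for $u/s\in[0,1]$. Two applications of \eqref{eq:ker} show that $|f_u(y)-f_{2s}(y)|\le C\delta^{3/2}u^{-1/2}$. The heat equation gives $\partial_u\pi_{F^{(u)}}(y)=f_u(y)/2$. Hence, for all $y$ and $0\le u\le s$,
\begin{equation}
\label{eq:aff}
\big|\pi_{F^{(u)}}(y)-\pi_F(y)-uf_{2s}(y)/2\big|\le Cr\delta^{3/2}\le C\delta^{5/2}.
\end{equation}
Summing over intervals of length $r$ also gives $f_{2s}(y)\le CQ(r)/r\le C\delta/r$.

\emph{Removing the linear term.} Let $\bb_3=(\bb_1+\bb_2)/2$ and $r_3=\|\bb_3-\bbeta\|\le r$. For $j=1,2,3$, let $\widehat\pi_j$ be the function $\pi$ of the empirical distribution of the centered residuals of $\bb_j$ on the third block. Set
$$
\check\pi=2\widehat\pi_3-\tfrac12\widehat\pi_1-\tfrac12\widehat\pi_2.
$$
Given the filters, the uncentered residuals of $\bb_j$ are IID with law $F^{(r_j^2)}$, so Lemma~\ref{lem:or} applies to $\widehat\pi_j$. Moreover, $2r_3^2-r_1^2/2-r_2^2/2=\bm\Delta_1^\top\bm\Delta_2$. By \eqref{eq:cross} and \eqref{eq:aff},
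$$
\sup_{|y|\le\bar y}|\check\pi(y)-\pi_F(y)|=O_P\big(n^{-1/2}+\delta^{5/2}+\delta^2p^{-1/2}\big)=O_P(n^{-1/2}+\delta^{5/2}),
$$
because $\delta^2p^{-1/2}=\sqrt p\,\log n/n=o(n^{-1/2})$. If $r=0$, this bound follows from Lemma~\ref{lem:or} alone.

Finally, let $\check\mu_\tau$ minimize $|\tau y+(1-2\tau)\check\pi(y)|$ over $|y|\le\bar y$. The function $\tau y+(1-2\tau)\pi_F(y)$ has slope at least $\underline\tau$. So $|\check\mu_\tau-\mu_\tau(F)|$ is at most $2/\underline\tau$ times the supremum above. The assertion for EVaR follows because $h(\bx)=O_P(1/n)$ for bounded $\|\bx\|$. \qed

\subsection{Proofs of Theorems~\ref{thm:ext} and \ref{thm:vol}}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
(i) We have $\ES_\tau(G)=\max_y\{y-\pi_G(y)/\tau\}$, with the maximum at a $\tau$-quantile. The $\tau$-quantiles of $F$, and those of $\widetilde F$ with probability tending to one, lie in a fixed bounded interval by Markov's inequality. The upper bound thus follows from \eqref{eq:main} and Lemma~\ref{lem:or}. For the lower bound, repeat the proof of Theorem~\ref{thm:hard} with $u_0=\Phi^{-1}(\tau)$, comparing $T_n'$ with $\ES_\tau(\Phi)$. The required separation follows from Lemma~\ref{lem:sep}:
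$$
\ES_\tau(F_\omega)\ge u_0-\pi_{F_\omega}(u_0)/\tau\ge\ES_\tau(\Phi)+c\,\omega^{-2}.
$$

(ii) Since $\widehat F(y)=n^{-1}\sum I(e_t\le y+\bar e+W_t)$, we have $\sup_y|\widehat F(y)-F(y)|\le\Xi+M(|\bar e|+r)$. The upper bound follows from \eqref{eq:filter} and the variance of $\widehat m(\bx)$. For the lower bound, take $\omega=k\sqrt{n/p}$ and $y_1=1/(4\omega)$. Both laws are symmetric, so
$$
\omega\{F_\omega(y_1)-\Phi(y_1)\}\to\phi(0)\int_0^{1/4}\{\chi(u)-1\}\,du.
$$
The limit is positive because $P(0\le\xi_t\le1/4)>1/4$. The separation has order $k^{-1}\sqrt\kappa$, which exceeds $2n^{-\epsilon}\sqrt\kappa$ for large $J$ and $k$. Evaluating the estimator at $y_1$ on the output of Algorithm~1 would therefore solve CLWE.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vol}]
The responses $\log|Y_t|$ follow \eqref{eq:model}, and Step~1 is scale equivariant. Thus \eqref{eq:filter} holds, with $Q$ now the concentration function of $\log|e_t|$ and $r$ the Euclidean error. Given the first half, the filtered observations are IID copies of $e\exp(W)$, where $W\sim N(0,r^2)$ is independent of $e\sim F$.

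Let $\psi(u)=|\tau-I(u\le0)|\,u$ and $\mu=\mu_\tau(F)\ne0$. With $\psi'$ the left derivative, write
$$
\psi\{e\exp(W)-\mu\}=\psi(e-\mu)+\psi'(e-\mu)\,e\,\{\exp(W)-1\}+\mathcal R.
$$
The first term has mean zero. For $r\le1$, the second has mean $O(r^2)$. The remainder vanishes unless $\mu$ lies between $e$ and $e\exp(W)$. In that event, $\big|\log|e|-\log|\mu|\big|\le|W|$ and $|\mathcal R|\le|\mu|\{\exp(|W|)-1\}$. Hence
$$
\E|\mathcal R|\le|\mu|\,\E\big[\{\exp(|W|)-1\}Q(3|W|)\big]\le CrQ(r).
$$
The variance of $\psi\{e\exp(W)-\mu\}$ is bounded. The empirical estimating function at $\mu$ is therefore $O_P(n^{-1/2}+\kappa)$. Its slope is at most $-\underline\tau$, which proves the upper bound.

For the lower bound, replace each output $Y_t$ of Algorithm~1 by $\pm\exp(Y_t-2)$, with independent fair signs. This gives model~\eqref{eq:vol} with errors $\pm\exp(\varepsilon_t-2)$, where $\varepsilon_t$ has law $F_\omega$ or $\Phi$. These errors have mean zero and variance at most $3\exp(-2)<1$, and $\operatorname{Var}(\varepsilon_t)\le1$. By symmetry, assume $\tau<1/2$. Let $\mu_0<0$ be the error expectile in the normal case. For either error law,
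$$
\pi(\mu_0)=\tfrac12\E\{\exp(\varepsilon_t-2)-|\mu_0|\}_+.
$$
Apply Lemma~\ref{lem:sep} with $u_0=2+\log|\mu_0|$ and $g(u)=\exp(u-2)-|\mu_0|$ on $[u_0,\infty)$. By \eqref{eq:lip}, the two expectiles differ by at least $c\,\omega^{-2}$. The proof concludes as for Theorem~\ref{thm:hard}.
\end{proof}

\end{document}
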